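# Rank correlation in Single-Index Models with a folded link: limit laws slower than root-n

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalized Maximum Rank Correlation (GMRC) estimator of Geenens and Simar (2005) ranks Nadaraya–Watson fitted values in order to handle non-monotone links. We ask whether it keeps the root-$n$ rate when the link takes a critical value a second time, at a point of nonzero slope. We work with smooth sub-Gaussian errors, an index with Gaussian-type tails, bounded remaining covariates, and a smooth link with distinct critical values whose slope tends to $+\infty$ at both ends, such as $u^3-3u$. Suppose that the link is not monotone, that its critical points are non-degenerate, and that no candidate index has a regression function with flat parts. For bandwidths $n^{-\gamma}$ with $1/8<\gamma<1/7$, we prove that the estimator is asymptotically normal at the exact rate $\sqrt{n/\log n}$, with an explicit covariance matrix. The idealized estimator, which uses the true link, has the same rate. If instead the repeated critical values come from critical points of maximal order $k\ge3$, the idealized estimator converges at the rate $n^{k/(3k-2)}$, to the maximizer of a fractional Brownian field with quadratic drift.

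**Key words:** single-index model; rank correlation; U-process; nonstandard rate; fractional Brownian motion.

**AMS Classification:** 62G05, 62G08, 62G20.

## 1 Introduction

Let $Z_1,\dots,Z_n$ be independent copies of $Z=(X,Y)\in\mathbf R^p\times\mathbf R$, with
$$Y=g(\beta_0^\top X)+\varepsilon .$$
The link $g$ is unknown. The scale is fixed by writing $\beta_0=(1,\theta_0)$, and $\theta_0$ is to be estimated.

For an increasing link, Han (1987) proposed to maximize the rank correlation between the responses and the index. Sherman (1993) proved root-$n$ normality, and Fan et al (2020) treated a growing dimension. Less is known about non-monotone scoring functions. Clémençon et al (2008) bound the excess ranking risk over general classes. Fu et al (2026) obtain root-$n$ normality for a piecewise linear U-shaped function, which has no point of zero slope. Geenens and Simar (2005) allow a general link and rank its kernel estimate. They state that the resulting GMRC estimator is root-$n$ normal under Sherman-type conditions, and that a smooth design implies these conditions.

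A non-monotone link makes the criterion compare observations lying on different branches of $g$. What happens when one branch passes through the height at which another one turns? We show that a polynomial link and a Gaussian index then suffice to destroy the root-$n$ rate. Under the assumptions of section 3, which include $g'\to+\infty$ at both ends, we obtain two results.

* For non-degenerate critical points and $n^{-1/7}\ll h=n^{-\gamma}\ll n^{-1/8}$, the GMRC estimator is root-$n$ consistent if and only if $g$ is monotone. Otherwise its exact rate is $\sqrt{n/\log n}$ (theorem 3.1). This concerns the estimator as originally defined, without trimming or sample splitting.
* Knowing the link does not restore the rate. For the idealized estimator, degenerate critical points give the rates $n^{3/7},n^{2/5},n^{5/13},\dots$ (theorem 4.1). These decrease towards the cube-root rate of Kim and Pollard (1990).

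Limits of these kinds occur elsewhere. Logarithmic factors and fractional Brownian motions are classical for singular likelihoods (Ibragimov and Has'minskii (1981)). A fractional Brownian motion with parabolic drift appears under misspecification in McKeague and Sen (2010) and in Chernoyarov et al (2015). Here the model is smooth and correctly specified, and the ranking itself creates the singularity. We know of no earlier result of this type for a rank correlation estimator. From earlier work we take Sherman's use of the Hoeffding decomposition, and the centring of the covariates given the index, which is familiar from Ichimura (1993).

Section 2 describes the mechanism. Sections 3 and 4 contain the theorems, section 5 gives examples and section 6 concludes. Four lemmas are proved in the appendix.

## 2 The estimator and the shadows of the link

Put $R=(X^{(2)},\dots,X^{(p)})$, $U=\beta_0^\top X$ and $W=g(U)$, and identify $x$ with $(u,r)$. With $t=\theta-\theta_0$, the candidate index is $V_t=U+t^\top R$. Let $f$ and $f_W$ be the densities of $U$ and $W$, and set
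$$\mu(u)=E[R\mid U=u],\qquad \Sigma(u)=\operatorname{Var}(R\mid U=u),\qquad \tilde r=r-\mu(u),$$
$$m_t(v)=E[Y\mid V_t=v],\qquad \xi=2F_\varepsilon-1,\qquad \kappa=\int f_\varepsilon^2 .$$

For a scoring function $s(x)$, let
$$\Phi_s(z_1,z_2)=1\{(y_1-y_2)(s(x_1)-s(x_2))>0\},\qquad \Gamma_n(s)=\binom n2^{-1}\sum_{i<j}\Phi_s(Z_i,Z_j).$$
The Nadaraya–Watson estimator is
$$\hat g^t(v)=\frac{\sum_iK((v-V_{t,i})/h)\,Y_i}{\sum_iK((v-V_{t,i})/h)} .$$
The GMRC estimator $\hat\theta_n$ and the idealized estimator $\theta_n^*$ are any measurable maximizers over $\Theta$ of, respectively,
$$T_n(\theta)=\Gamma_n\big(\hat g^t(u+t^\top r)\big),\qquad T_n^*(\theta)=\Gamma_n\big(g(u+t^\top r)\big).$$

A critical point $a$ of $g$ has *order* $j\ge2$ if $g^{(j)}(a)$ is the first derivative that does not vanish there. A *shadow* of $a$ is a point $b$ with $g(b)=g(a)$ and $g'(b)\ne0$.

Shadows matter for the following reason. Away from the critical values, the gradient at $\theta_0$ of the Hoeffding projection of $T_n^*$ is
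$$\xi(\varepsilon)f_W(W)\{g'(U)R-E[g'(U)R\mid W]\}.$$
A critical point of order $j$ gives $f_W$ a singularity of size $|w-g(a)|^{1/j-1}$. At $a$, the factor $g'(U)$ cancels it. At a shadow $b$ there is no cancellation. The conditional variance given $U=u$ is at least $\frac13f_W(g(u))^2g'(u)^2\Sigma(u)$, which has order $|u-b|^{2/j-2}$ on at least one side of $b$. This is not integrable. Hence assumption (5iii) of Geenens and Simar fails, although the design may satisfy the sufficient conditions of their section 4.

## 3 Asymptotic theory

We use the following assumptions.

(1) *$\varepsilon$ is independent of $X$, centred and sub-Gaussian, with a $C^\infty$ density whose derivatives are all bounded;*

(2) *$R$ is bounded and has a nonsingular covariance matrix, and $U$ has conditional density $f(u|r)=\exp\{-u^2/2\sigma^2+\ell(u,r)\}$, where $\ell(0,r)$ and each $\partial_u^j\ell$, $j\ge1$, are bounded;*

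(3) *$g$ is $C^\infty$ with polynomially bounded derivatives, $g'\to+\infty$ and $g''=O(g')$ as $|u|\to\infty$, and the critical points have finite order and distinct critical values;*

(4) *$\Theta$ is compact and contains $\theta_0$ in its interior;*

(5) *for every $\theta\in\Theta$, the level sets of $m_t$ have Lebesgue measure zero;*

(6) *$K$ is a symmetric $C^\infty$ density supported in $[-1,1]$, with $K(0)>0$, and $h\asymp n^{-\gamma}$ with $1/8<\gamma<1/7$.*

Assumption (2) holds if $X^{(1)}$ is Gaussian and independent of a bounded nondegenerate $R$. It implies that $\Sigma(u)$ is positive definite and that $\mu$ has bounded derivatives. Under (3) there are finitely many critical points, and every local extremum has a shadow, by the intermediate value theorem. Assumption (5) excludes ties and is needed only for consistency.

**Theorem 3.1.** *Assume (1–6), and that every critical point of $g$ has order 2. Let*
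$$A=E[f_W(W)g'(U)^2\Sigma(U)],\qquad B=\sum_{(a,b)}f(a)^2f(b)\left|\frac{g'(b)}{g''(a)}\right|\Sigma(b),$$
*where the sum runs over the critical points $a$ and their shadows $b$. If $g$ is not monotone, then $A$ and $B$ are finite and positive definite, and*
$$\sqrt{\frac n{\log n}}\,(\hat\theta_n-\theta_0)\xrightarrow{\mathcal L}N\Big(0,\frac1{12\kappa^2}A^{-1}BA^{-1}\Big).$$
*If $g$ is monotone, then $\hat\theta_n-\theta_0=O_P(n^{-1/2})$.*

**Notation for the proofs.** $P_n$ is the empirical measure, $\|\cdot\|_2$ is the $L^2(P)$ norm, and $\bar t=|t|+n^{-1/2}$. We write "whp" for "with probability tending to one". We write $x\lessapprox y$ if, for each $c>0$, whp $x\le n^cy$. All bounds are uniform in the parameters involved.

The function $\psi(w)=E\xi(w+\varepsilon)$ is odd and nondecreasing, with $\psi'(0)=2\kappa$. If $s(X)$ has no atom, the Hoeffding decomposition reads
$$\Gamma_n(s)=\Gamma(s)+2(P_n-P)\tau_s+D_n(s),\tag{3.1}$$
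where $D_n$ is a degenerate U-statistic and
$$\Gamma(s)=\tfrac12+\tfrac12E[\psi(W_1-W_2)\operatorname{sgn}(s(X_1)-s(X_2))],$$
$$\tau_s(z)=P(Y>y)+E[\xi(y-W)1\{s(X)<s(x)\}].$$

Fix $L$ so large that $g'\ge2$ and $|g''|\le Cg'$ for $|u|\ge L-1$, and that the critical values lie in $(g(-L),g(L))$. Let $\bar g$ be smooth, equal to $g$ on $[-L-2,L+2]$, of slope at least 1 for $|u|\ge L$, and affine for large $|u|$. Then $g$ is an increasing function of $\bar g$, with polynomially bounded derivative. In particular, $g$ and $\bar g$ give the same ranks.

For a small $\delta$ and a large integer $m$, let $\mathcal Z$ be the set of functions $\zeta$ supported in $[-L-1,L+1]$ with $\|\zeta\|_{C^3}\le\delta$ and $\|\zeta^{(m)}\|_\infty\le h^{-m}$. Finally, put
$$q(y,v)=\xi(y-g(v))f(v),\qquad J_\phi(y,v)=\int1\{\phi(v_1)<\phi(v)\}\,q(y,v_1)\,dv_1 .$$

*Proof.* There are six steps. Steps 2 and 3 reduce the criterion to one in which the link estimate does not vary with $\theta$. Steps 4 and 5 linearize it, and step 6 finds the limit.

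**Step 1: consistency**

Let $s_t(x)=m_t(u+t^\top r)$. By (5), the bounded kernel $\Phi_{s_t}$ is almost surely continuous at each $t$. So $\Gamma(s_t)$ is continuous, and the uniform law of large numbers gives $\sup_t|\Gamma_n(s_t)-\Gamma(s_t)|\to0$ in probability.

The same law applies to the kernel $(1-|s_t(x_1)-s_t(x_2)|/\epsilon)_+$. By Dini's theorem, its mean tends to zero with $\epsilon$, uniformly in $t$. Lemma A.1 gives $\hat g^t-m_t\to0$ uniformly on compact sets. Therefore $\sup_t|T_n(\theta_0+t)-\Gamma(s_t)|\to0$ in probability.

Clearly $\Gamma(s_t)\le\Gamma(s_0)$. Suppose equality holds. By continuity and (2), for all $v_1,v_2$ and all $r_1,r_2$ in the support of $R$,
$$g(v_1-t^\top r_1)>g(v_2-t^\top r_2)\ \Longrightarrow\ m_t(v_1)\ge m_t(v_2).$$
If $t\ne0$, choose $t^\top r_1<t^\top r_2$. The left-hand inequality then holds for all large $v_1,v_2$ that are close enough, in either order. So $m_t$ is constant on a half-line, contrary to (5).

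Hence $\hat\theta_n$ is consistent. From now on $|t|\le\delta_n$, where $\delta_n\to0$ and $|\hat\theta_n-\theta_0|\le\delta_n$ whp.

**Step 2: the tails**

Let $\chi$ be a smooth cutoff, equal to 1 on $[-L,L]$ and to 0 outside $[-L-1,L+1]$. Put
$$\phi_t(v)=\chi(v)\hat g^t(v)+(1-\chi(v))\,\bar g(v-t^\top\mu(v)),\qquad \hat s_t(x)=\phi_t(u+t^\top r).$$
We show that whp
$$T_n(\theta_0+t)=\Gamma_n(\hat s_t)+O(n^{-1.01}).\tag{3.2}$$

Let $L_n=\sigma\sqrt{1.12\log n}$ and $L_n'=\sigma\sqrt{1.02\log n}$. Differentiation gives
$$m_t'(v)=E[g'(U)\mid V_t=v]+\operatorname{Cov}\big(g(U),\partial_u\log f(U|R)\mid V_t=v\big).$$
Given $V_t=v$, we have $|U-v|\le C|t|$ and $\partial_u\log f=-v/\sigma^2+O(1)$. So $m_t'(v)=g'(v)(1+O(|t|))\ge1$ for $|v|\ge L$.

On $[-L_n,L_n]$ the density of $V_t$ is at least $n^{-0.56-o(1)}$, and $1-3\gamma>0.56$. By lemma A.1, $\hat g^t-m_t\to0$ in $C^1$ on this interval. Thus $\hat g^t$ and $\phi_t$ both increase on $[-L_n,-L]$ and on $[L,L_n]$. On $(-L,L)$ they coincide and lie strictly between their values at $\pm L$. They therefore order the points of $[-L_n,L_n]$ in the same way.

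Each fitted value is a convex combination of responses whose index is within $h$. Moreover $\max_i|\varepsilon_i|=O_P(\sqrt{\log n})$, which by (3) is of smaller order than $g(L_n-C)-g(L_n'+C)$. So an observation with $V_t>L_n$ is ranked above all those with $|V_t|\le L_n'$, by both functions. The left tail is symmetric.

The two orderings can thus differ only on pairs with both indices outside $[-L_n',L_n']$. Whp there are at most $n^{0.495}$ such observations. This proves (3.2).

**Step 3: freezing the link estimate**

Let $\mathcal S$ consist of the scoring functions
$$\bar g(v-t^\top\mu(v))+\zeta(v)\ \text{ with } v=u+t^\top r,\qquad\text{and}\qquad(\bar g+\zeta)(u+t^\top\tilde r),$$
for $|t|\le\delta$ and $\zeta\in\mathcal Z$. By lemma A.1, whp $\mathcal S$ contains $\hat s_t$ and
$$s_t^\circ(x)=\phi_0(u+t^\top\tilde r).$$

Each $s\in\mathcal S$ is a small $C^2$ perturbation of $\bar g$, evaluated at an index with bounded density and Gaussian tails. Let $d_s(w)$ be the distance from $w$ to the critical values of this perturbation, capped at 1. The density of $s(X)$ is at most $Ce^{-|w|}d_s(w)^{-1/2}$, and this remains true if $P$ is weighted by a polynomial in $|U|$. Consequently, for $\epsilon\le1/2$, the function $\pi(x)=P(|s(X)-s(x)|\le2\epsilon)$ is at most $C\epsilon\{\epsilon+d_s(s(x))\}^{-1/2}$. Integration gives, for each fixed $c$,
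$$\|\pi\|_\infty\le C\epsilon^{1/2},\qquad\|\pi\|_2\le C\epsilon^{3/4},\qquad E[(1+|U|)^c\pi(X)]\le C\epsilon\log(1/\epsilon).\tag{3.3}$$
If $\|s-s^*\|_\infty\le\epsilon$, then $s$ and $s^*$ can order a pair differently only if $|s(x_1)-s(x_2)|\le2\epsilon$. In particular, $|\tau_s-\tau_{s^*}|\le\pi$.

Every family to which we apply lemma A.2 is Hölder continuous in its parameters, with a constant polynomial in $n$, when $\mathcal Z$ carries the $C^3$ norm. This follows from (3.3) and lemma A.4. The entropy of $\mathcal Z$ at resolution $n^{-M}$ is at most $C(h^{-m}n^M)^{1/(m-3)}$ (van der Vaart and Wellner (1996), theorem 2.7.1). As $m$ is arbitrary, we may take $N\lessapprox1/h$ in lemma A.2. For finite-dimensional families we take $N=C\log n$.

It follows that a member $F$ of such a family satisfies $(P_n-P)F=o_P(\bar t^2)$ as soon as
$$\|F\|_2\lessapprox\bar t^{3/2}+\bar t\,h^{3/2}n^{1/8}\qquad\text{and}\qquad\|F\|_\infty\lessapprox\bar t\,n^{1/4}.\tag{3.4}$$
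Indeed, the lemma then gives $|(P_n-P)F|\lessapprox\bar t^2(n^{-1/4}h^{-1}+hn^{1/8})$.

We now compare $\hat s_t$ with $s_t^\circ$. They agree at $t=0$ and have bounded second derivatives in $t$. Since $\partial_tm_t|_{t=0}=-g'\mu$, their first derivatives at $t=0$ differ by
$$\chi\,\partial_t(\hat g^t-m_t)|_{t=0}+\mu\,\{\chi(\hat g^0-g)\}' .$$
Put $e_n=n^ch^2$, with $c>0$ as small as we please. By lemma A.1, whp this difference and $\|\phi_0-\bar g\|_{C^1}$ are $O(e_n)$. Hence
$$\|\hat s_t-s_t^\circ\|_\infty\le\epsilon_t:=C\bar t(e_n+\bar t).$$

We treat the three terms of (3.1) in turn.

* On a pair that $\hat s_t$ and $s_t^\circ$ order differently, $|\bar g(U_1)-\bar g(U_2)|\le C(e_n+\bar t)$. So $|\psi(W_1-W_2)|\le C(1+|U_1|)^C(e_n+\bar t)$. By (3.3) and $\gamma>1/8$,
$$|\Gamma(\hat s_t)-\Gamma(s_t^\circ)|\le C\bar t(e_n+\bar t)^2\log(1/\bar t)=o(\bar t^2).$$
* By (3.3), the function $\tau_{\hat s_t}-\tau_{s_t^\circ}$ has $L^2$ norm at most $C\epsilon_t^{3/4}$ and sup norm at most $C\epsilon_t^{1/2}$. It therefore satisfies (3.4).
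* Since $\|\hat s_t-\hat s_0\|_\infty\le C\bar t$, lemma A.2(b) and (3.3) give
$$|D_n(\hat s_t)-D_n(\hat s_0)|\lessapprox\bar t^{1/2}(nh)^{-1}+(nh)^{-3/2}\le2\bar t^2n^{-1/4}h^{-1}.$$

Write $J=J_{\phi_0}$. By lemma A.3(b), $\tau_{s_t^\circ}-\tau_{s_0^\circ}$ equals $J(y,u+t^\top\tilde r)-J(y,u)$ up to a uniform $O(|t|^2)$, which satisfies (3.4). With (3.2) and lemma A.3(a), we obtain
$$T_n(\theta_0+t)-T_n(\theta_0)=2(P_n-P)\big[J(y,u+t^\top\tilde r)-J(y,u)\big]-2\kappa\,t^\top At+o_P(\bar t^2).\tag{3.5}$$

**Step 4: linearization**

For $J$, and likewise for other functions of $v$, define
$$\dot J(y,u)=\sqrt n\,\{J(y,u+n^{-1/2})-J(y,u)\},$$
$$\mathcal R_tJ=J(y,u+t^\top\tilde r)-J(y,u)-t^\top\tilde r\,\dot J(y,u).$$
As $E[\tilde R\mid U,Y]=0$, the empirical process in (3.5) equals $t^\top S_n+(P_n-P)\mathcal R_tJ$, where
$$S_n=P_n[\tilde R\,\dot J(Y,U)].$$

Lemma A.4 splits $J$ into a regular part $J^{\rm reg}$ and terms $\hat\alpha\,\xi(y-g(\hat a))\lambda(v-\hat b)$. Here $\hat a$ is a critical point of $\phi_0$, $\hat b$ is a shadow of $\hat a$, and $\lambda$ has a square-root singularity at 0. With $d(u)$ as in that lemma, $|\mathcal R_tJ^{\rm reg}|\le C\bar t\min(1,\bar t/d(u))$. This satisfies (3.4).

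For a singular term, put $\Delta_{t,b}=\mathcal R_t[\lambda(\cdot-b)]$. We have
$$|\lambda(x+\eta)-\lambda(x)|\le C\epsilon(|x|+\epsilon)^{-1/2}\qquad\text{for }|\eta|\le\epsilon,\tag{3.6}$$
and $|\lambda''(x)|\le C|x|^{-3/2}$. Hence
$$|\Delta_{t,b}|\le C\bar t\,(|u-b|+n^{-1/2})^{-1/2}\min(1,\bar t/|u-b|),\tag{3.7}$$
$$\|\Delta_{t,b}\|_\infty\le C\bar t\,n^{1/4},\qquad\|\Delta_{t,b}\|_2^2\le C\bar t^2\log(e\bar t\sqrt n).\tag{3.8}$$

On the support of $\Delta_{t,\hat b}$ we have $|\xi(y-g(\hat a))-\xi(\varepsilon)|\le C(|u-\hat b|+e_n)$. Also $|u-b|\,|\Delta_{t,b}|\le C\bar t^{3/2}$, by (3.7). So the error made in replacing $\xi(y-g(\hat a))$ by $\xi(\varepsilon)$ satisfies (3.4).

The variable $\xi(\varepsilon)$ is uniform on $[-1,1]$ and independent of $X$. What remains to be bounded is therefore $E_n(t,\hat b)$, where
$$E_n(t,b)=P_n[\xi(\varepsilon)\Delta_{t,b}].$$

**Step 5: the singular remainder**

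We prove that
$$E_n(t,\hat b)=o_P(|t|^2+n^{-1}\log n).\tag{3.9}$$
Let $t_n=n^{-1/2}\log^2n$. For $|t|>t_n$, lemma A.2(a) with $N=C\log n$ and (3.8) give $|E_n(t,b)|\le C\bar t^2/\log n$, uniformly in $b$.

For $|t|\le t_n$ this uniform bound is too large, so we separate $\hat b$ from the errors observed near it. Let $b_n$ be the deterministic shadow obtained when the numerator and denominator of $\hat g^0$ are replaced by their expectations. Call observation $i$ *near* if $|U_i-b_n|\le n^{-2/5}$, and *far* otherwise. Let $\tilde b$ be the shadow obtained when the near errors $\varepsilon_i$ are set to zero. By lemmas A.1(b) and A.4, whp
$$|\hat b-b_n|\le\tfrac14n^{-2/5},\qquad|\hat b-\tilde b|\le n^{-0.55}.$$
Here we used $(nh)^{-1/2}=O(n^{-3/7})$ and $0.7-\gamma>0.55$.

Cover the ball $|t|\le t_n$ by a grid of mesh $n^{-1/2}\log^{-2}n$, which has $O(\log^{4p}n)$ points. Move $t$ to the nearest grid point, and move $b$ by at most $n^{-0.55}$. By (3.6), this changes $\Delta_{t,b}$ by $O(n^{-1/2}\log^{-3/2}n)$ in $L^2$. By lemma A.2(a), it changes $E_n$ by $o_P(1/n)$. So it suffices to bound $E_n(t,\tilde b)$ on the grid.

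For $|b-b_n|\le\frac12n^{-2/5}$, (3.7) shows that the far part of $\Delta_{t,b}$ has $L^2$ norm $O(\bar t^2n^{2/5})$ and sup norm $O(\bar t^2n^{3/5})$. By lemma A.2(a), the far observations contribute $o_P(\bar t^2)$.

The same lemma applied to $\Delta_{t,b}^2$, together with (3.8), gives $P_n\Delta_{t,b}^2\le C\bar t^2\log\log n$ whp, for all $b$ and all $|t|\le t_n$. Now condition on all the covariates and on the far errors. This fixes $\tilde b$, while the near $\xi(\varepsilon_i)$ remain independent, centred and bounded. By Hoeffding's inequality and a union bound over the grid, the near observations contribute
$$O_P(\bar t\,n^{-1/2}\log\log n)=o_P(|t|^2+n^{-1}\log n).$$
This proves (3.9). Altogether,
$$T_n(\theta_0+t)-T_n(\theta_0)=2t^\top S_n-2\kappa\,t^\top At+o_P(|t|^2+n^{-1}\log n).\tag{3.10}$$

**Step 6: asymptotic normality**

The function $\phi_0$, and hence $\dot J$, depends on the data only through the pairs $(U_i,Y_i)$. Given these pairs, the $\tilde R_i$ are independent, bounded and centred, with covariance matrices $\Sigma(U_i)$. So $\sqrt n\,S_n$ has conditional covariance $P_n[\Sigma(U)\dot J^2]$.

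By lemma A.4 and (3.6), $\|\dot J\|_\infty\le Cn^{1/4}$ and $\|\dot J\|_2^2\le C\log n$. Lemma A.2(a) then gives $(P_n-P)[\Sigma(U)\dot J^2]=o_P(1)$.

Next, $\int\dot\lambda^2=\frac12\log n+O(1)$. The part of this integral outside any fixed neighbourhood of 0 is bounded, and so is $\int|\dot\lambda|$. Furthermore, $\hat\alpha^2\to2f(a)^2|g'(b)/g''(a)|$, and $E[\xi(Y-g(\hat a))^2\mid U=u]\to1/3$ as $u\to b$ and $\hat a\to a$. Therefore
$$P[\Sigma(U)\dot J^2]=\big(\tfrac13B+o_P(1)\big)\log n .$$
The summands of $nS_n$ are $O(n^{1/4})$, so Lindeberg's theorem applies conditionally and gives
$$\sqrt{n/\log n}\;S_n\xrightarrow{\mathcal L}N(0,B/3).$$

Comparing the values of (3.10) at $\hat\theta_n-\theta_0$ and at 0 shows that $\hat\theta_n-\theta_0=O_P(\sqrt{\log n/n})$. Comparing with its value at $(2\kappa A)^{-1}S_n$ then gives
$$\hat\theta_n-\theta_0=(2\kappa A)^{-1}S_n+o_P(\sqrt{\log n/n}).$$
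A non-monotone $g$ has a shadow, so $B$ is positive definite. The matrix $A$ is finite and positive definite by lemma A.3.

A monotone $g$ has no critical point of order 2, and hence no singular term. The remainder in (3.10) is then $o_P(\bar t^2)$, and $S_n=O_P(n^{-1/2})$. This gives the last assertion. $\square$

## 4 The idealized estimator and degenerate critical points

Let $k$ be the largest order of a critical point that has a shadow. In this section, sums over $(a,b)$ run over the critical points of order $k$ and their shadows. Define
$$\alpha_{ab}=f(a)\left|\frac{k!\,g'(b)}{g^{(k)}(a)}\right|^{1/k},\qquad
\lambda_k(x)=\begin{cases}\operatorname{sgn}(x)|x|^{1/k},&k\text{ odd},\\ 2x_+^{1/k},&k\text{ even},\end{cases}$$
$$A_0=\int f_W(w)^2\operatorname{Var}(g'(U)R\mid W=w)\,dw .$$

**Theorem 4.1.** *Assume (1–4), and that $g$ has a shadow.*

*(i) If every critical point has order 2, then*
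$$\sqrt{\frac n{\log n}}\,(\theta_n^*-\theta_0)\xrightarrow{\mathcal L}N\Big(0,\frac1{12\kappa^2}A_0^{-1}B_0A_0^{-1}\Big),$$
*where $B_0$ is $B$ with $E[RR^\top\mid U=b]$ in place of $\Sigma(b)$.*

*(ii) If $k\ge3$, put $H=\frac12+\frac1k$ and $c_k=\int\{\lambda_k(x+1)-\lambda_k(x)\}^2dx$. Then*
$$n^{k/(3k-2)}(\theta_n^*-\theta_0)\xrightarrow{\mathcal L}\arg\max_{t\in\mathbf R^{p-1}}\{G(t)-\kappa\,t^\top A_0t\}.$$
*Here $G$ is the continuous centred Gaussian field with $G(0)=0$ and*
$$E(G(t)-G(s))^2=\frac{c_k}3\sum_{(a,b)}\alpha_{ab}^2f(b)\,E\big[|(t-s)^\top R|^{2H}\mid U=b\big].$$
*The maximizer exists and is unique almost surely.*

For $p=2$, the process $G$ is a multiple of a fractional Brownian motion with Hurst index $H$.

*Proof.* Step 1 above, with $g$ in place of $m_t$, gives consistency. Take $s_t(x)=\bar g(u+t^\top r)$ and $J=J_{\bar g}$. Lemma A.2 applies with $N=C\log n$, because $P(|s_t(X)-w|\le\epsilon)\le C\epsilon^{1/j}$, where $j$ is the largest order of any critical point. By lemma A.3(a),
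$$\Gamma(s_t)-\Gamma(s_0)=-2\kappa\,t^\top A_0t+o(|t|^2).$$

**Step 1: non-degenerate critical points**

The degenerate term is bounded as in step 3 above. By lemma A.3(b), uniformly in $z$,
$$\tau_{s_t}-\tau_{s_0}=J(y,u+t^\top r)-J(y,u)+t^\top\!\int1\{g(v)<g(u)\}\,\dot q(y,v)\,dv+O(|t|^{3/2}).$$
The last term is negligible by lemma A.2(a). The integral is a fixed bounded function of $z$, so it contributes $O_P(|t|n^{-1/2})$.

The bounds of steps 4 and 5 used only the boundedness of $\tilde r$. They hold with $r$ in its place and with $\hat b=\tilde b=b_n=b$. This gives (3.10) for $T_n^*$, with $A_0$ in place of $A$ and $S_n=(P_n-P)[R\dot J]$. The summands of $S_n$ are now i.i.d., and $P[R\dot J]$ is bounded. The computation of step 6 gives the covariance $(B_0/3+o(1))\log n$, and (i) follows.

**Step 2: expansion for $k\ge3$**

Let $r_n=n^{-k/(3k-2)}$, so that $n^{-1/2}r_n^H=r_n^2$ and $n^{-1}\log n=o(r_n^2)$. Lemma A.2(b) gives $D_n(s_t)-D_n(s_0)=O_P(n^{-1}\log n)$. With $\lambda$ as in lemma A.4, put
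$$M_t=\xi(\varepsilon)\sum_{(a,b)}\alpha_{ab}\{\lambda(u-b+t^\top r)-\lambda(u-b)\}.$$
The bounded function $\tau_{s_t}-\tau_{s_0}-M_t$ has three parts:

* the error of lemma A.3(b), which is $O(|t|)$;
* the error from replacing $\xi(y-g(a))$ by $\xi(\varepsilon)$, which is also $O(|t|)$;
* the increment of $J^{\rm reg}$, which is at most $C|t|(d(u)+|t|)^{1/(k-1)-1}$.

Its $L^2$ norm is therefore at most $C\bar t^{H'}\sqrt{\log n}$, where $H'=\frac12+\frac1{k-1}\in(H,1]$. By lemma A.2(a), its empirical process is
$$O_P\big(\bar t^{H'}r_n^{2-H}\log n+n^{-1}\log n\big)=o_P(|t|^2+r_n^2).$$
Thus, uniformly on shrinking neighbourhoods of 0,
$$T_n^*(\theta_0+t)-T_n^*(\theta_0)=2(P_n-P)M_t-2\kappa\,t^\top A_0t+o_P(|t|^2+r_n^2).\tag{4.1}$$

**Step 3: rate and limit for $k\ge3$**

The oscillation of $M$ on the ball of radius $\epsilon$ around $t$ is at most $C\epsilon\sum_b(|u+t^\top r-b|+\epsilon)^{1/k-1}$. This has $L^2$ norm $O(\epsilon^H)$. So the class $\{M_t:|t|\le\eta\}$ has an envelope of norm $O(\eta^H)$, and it is covered by $O(\epsilon^{-(p-1)/H})$ brackets of size $\epsilon\eta^H$.

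The expected supremum of $\sqrt n\,|P_n-P|$ over a class is bounded by a multiple of its bracketing entropy integral (van der Vaart (1998), corollary 19.35). Hence
$$E\sup_{|t|\le\eta}|(P_n-P)M_t|\le C\eta^Hn^{-1/2}.$$
Summing over the shells $2^{i-1}r_n<|t|\le2^ir_n$ gives $|(P_n-P)M_t|\le\epsilon|t|^2+O_P(r_n^2)$ for each $\epsilon>0$. By (4.1), $\theta_n^*-\theta_0=O_P(r_n)$.

Now consider the functions $r_n^{-H}M_{r_nt}$ for $t$ in a compact set. They are centred and bounded by $Cr_n^{-1/2}=o(\sqrt n)$. Their envelopes are bounded in $L^2$, and their $L^2$ moduli of continuity and bracketing numbers are bounded uniformly in $n$ as above. The substitution $u=b+r_nx$ and dominated convergence show that $r_n^{-2H}P(M_{r_nt}-M_{r_ns})^2$ tends to the stated variogram.

These are the conditions of the central limit theorem for changing classes (van der Vaart (1998), theorem 19.28). So $r_n^{-2}(P_n-P)M_{r_nt}$ converges weakly to $G$, uniformly on compact sets.

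Self-similarity and the Borel–Cantelli lemma give $G(t)=o(|t|^2)$ at infinity, so a maximizer exists. A continuous Gaussian process whose increments all have positive variance has almost surely at most one maximizer (Kim and Pollard (1990), lemma 2.6). The argmax theorem (van der Vaart and Wellner (1996), theorem 3.2.2) now yields (ii). $\square$

## 5 Examples

Take the first simulation design of Geenens and Simar: $X^{(1)}\sim N(0,1)$, an independent Bernoulli covariate $X^{(2)}$, and Gaussian errors. Any polynomial of odd degree at least 3, with positive leading coefficient and distinct critical values, satisfies (3). Assumption (5) holds because $m_t$ is analytic and unbounded.

For $g(u)=u^3-3u$, the critical points $1$ and $-1$ have the shadows $-2$ and $2$. The GMRC estimator converges at the rate $\sqrt{n/\log n}$, with
$$B=\tfrac32\{f(1)^2f(-2)\Sigma(-2)+f(-1)^2f(2)\Sigma(2)\}.$$

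For $g(u)=u^5-u^3$, the critical point $0$ has order 3 and the shadows $\pm1$. The idealized estimator converges at the rate $n^{3/7}$, with $H=5/6$. Every order $k\ge3$ occurs: take $u^{k+2}-u^k$ for odd $k$ and $u^{k+1}-u^k$ for even $k$.

The three links simulated by Geenens and Simar were $u^2$, $u^3$ and the logistic function. None has a shadow, so their experiments could not display the effect.

## 6 Conclusion

Among the links of theorem 3.1, the GMRC estimator is root-$n$ consistent exactly when Han's estimator already applies. For the other links, the leading variance comes from observations near the shadows, where the link is perfectly regular. These observations are ranked against the many fitted values that accumulate near a turning height. With a known link, a flatter critical point turns the logarithmic loss into a polynomial one.

We have not treated links that tend to $+\infty$ at both ends, coinciding critical values, or bandwidths outside the range (6). The limit law of the feasible estimator at a degenerate critical point also remains open.

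## APPENDIX

**Lemma A.1.** *Assume (1–4) and (6). Let $f_t$ be the density of $V_t$, and $L_n=\sigma\sqrt{1.12\log n}$.*

*(a) For each derivative $\partial^j$ of order $j\ge0$ in $(t,v)$, uniformly in $\theta\in\Theta$ and $|v|\le L_n$,*
$$|\partial^j(\hat g^t-m_t)(v)|\lessapprox h^2+(nh^{2j+1}f_t(v))^{-1/2}.$$
*On compact sets this bound is $O(h^2)$ for $j\le1$, and it tends to zero polynomially for $j\le3$.*

*(b) On compact sets, $\hat g^0$ differs from the ratio of the expectations of its numerator and denominator by $\lessapprox(nh)^{-1/2}$, and this ratio equals $g+O(h^2)$ together with all its derivatives. If the errors of the observations with $U_i$ in a deterministic interval of length $\rho\ge1/n$ are set to zero, then (a) remains true and $\hat g^0$ changes by $\lessapprox(\rho/n)^{1/2}/h$.*

*Proof.* Normalize the numerator and denominator by $nh$. Their expectations are the convolutions of $m_tf_t$ and $f_t$ with $h^{-1}K(\cdot/h)$. By (2) and (3), the derivatives of $m_tf_t$ and $f_t$ are bounded by a polynomial times $f_t$. Also, $f_t$ varies by a bounded factor on intervals of length $2h$ that meet $[-L_n,L_n]$. So every derivative has bias $\lessapprox h^2f_t$.

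Truncate the errors at $\log n$. Whp this changes no observation, and it changes the expectations by less than any power of $n$. After $j$ differentiations, the summands are $\lessapprox h^{-j-1}$ and have variance $\lessapprox h^{-2j-1}f_t$. Bernstein's inequality on a polynomially fine grid bounds the deviation by $\lessapprox f_t\,(nh^{2j+1}f_t)^{-1/2}$. Since $nhf_t$ grows polynomially, the quotient rule gives (a) and the first part of (b).

The modified errors are still conditionally centred and sub-Gaussian, so (a) holds for them. The deleted part of the numerator has variance $O(\rho/(nh^2))$, and Bernstein's inequality gives the last claim. $\square$

**Lemma A.2.** *Let $\log n\le N\le\sqrt n$.*

*(a) If a class of bounded functions has an $n^{-2}$-net of size $e^N$ for the sup norm, then whp all its members satisfy*
$$|(P_n-P)F|\le C\big(\|F\|_2\sqrt{N/n}+\|F\|_\infty N/n+n^{-2}\big).$$

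*(b) Suppose that a class of scoring functions satisfies $P(|s(X)-w|\le\epsilon)\le C\epsilon^c$ for some $c>0$ and all $s,w,\epsilon$. Suppose also that it has an $n^{-M}$-net of size $e^N$ for the sup norm, with $Mc\ge4$. Then whp all its members satisfy*
$$|D_n(s)-D_n(s^*)|\le C\big\{P(\Phi_s\ne\Phi_{s^*})^{1/2}N/n+(N/n)^{3/2}\big\}.$$

*Proof.* Part (a) is Bernstein's inequality with a union bound.

For (b) we use proposition 2.3(c) of Arcones and Giné (1993). It implies that a degenerate U-statistic of order 2, whose kernel is bounded by a constant and has second moment at most $\varsigma^2$, exceeds $C\{\varsigma x/n+(x/n)^{3/2}\}$ in absolute value with probability at most $Ce^{-x}$.

Apply this with $x=3N$ to the degenerate parts of the differences $\Phi_s-\Phi_{s^*}$ and of the kernels $1\{|s(x_1)-s(x_2)|\le2n^{-M}\}$, for $s,s^*$ in the net. The latter kernels have means and projections $O(n^{-4})$, so their U-statistics are $O((N/n)^{3/2})$. They dominate the change in $\Phi$ when a scoring function is replaced by its nearest net point. $\square$

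**Lemma A.3.** *Assume (1–3). Let $s_t(x)=\phi(u+t^\top e)$, where either $e=r$ and $\phi=\bar g$, or $e=\tilde r$ and $\phi\in\bar g+\mathcal Z$ with all critical points of $g$ of order 2.*

*(a) As $t\to0$ and $\|\phi-\bar g\|_\infty\to0$,*
$$\Gamma(s_t)-\Gamma(s_0)=-2\kappa\,t^\top A_et+o(|t|^2),$$
*where $A_r=A_0$ and $A_{\tilde r}=A$. Both matrices are finite and positive definite.*

*(b) We have*
$$\tau_{s_t}(z)=P(Y>y)+\int1\{\phi(v)<s_t(x)\}\,(q+t^\top\dot q)(y,v)\,dv+O(|t|^2),$$
*uniformly in $z$. The function $\dot q(y,\cdot)$ is bounded in $L^1\cap L^\infty$ uniformly in $y$, and $\dot q=0$ if $e=\tilde r$.*

*Proof.* Let $\Lambda_t$ be the density of the pair of perturbed indices under the signed measure $\psi(W_1-W_2)\,dP\,dP$. Then
$$\Gamma(s_t)=\tfrac12+\tfrac12\iint\Lambda_t\operatorname{sgn}(\phi(v_1)-\phi(v_2))\,dv_1dv_2 .$$
For small $t$, the map $u\mapsto u+t^\top e$ is a diffeomorphism. So $\Lambda_t$ is smooth in $t$, with derivatives dominated by an integrable function. Put
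$$F=\psi(g(v_1)-g(v_2))f(v_1|r_1)f(v_2|r_2),\qquad\eta_i=t^\top e(v_i,r_i).$$
Testing against smooth functions identifies the Taylor coefficients. In $L^1$,
$$\Lambda_t=E_{r_1,r_2}\Big[F-\operatorname{div}(\eta F)+\tfrac12\sum_{i,j}\partial_i\partial_j(\eta_i\eta_jF)\Big]+O(|t|^3).$$

For $e=\tilde r$ the linear term is identically zero, because $E[\tilde R\mid U]=0$. For $e=r$ it contributes nothing, because $t=0$ maximizes $\Gamma(s_t)$. In the quadratic term, dominated convergence allows us to replace $\operatorname{sgn}(\phi(v_1)-\phi(v_2))$ by $\operatorname{sgn}F$.

The set $\{F=0\}$ is a finite union of monotone arcs. The divergence theorem on $\{F>0\}$ and $\{F<0\}$ turns the quadratic term into
$$-\tfrac12E\int_{F=0}\frac{(\eta\cdot\nabla F)^2}{|\nabla F|}\,d\mathcal H^1 .$$
Parametrize the arcs by $w=g(v_1)=g(v_2)$ and use $\psi'(0)=2\kappa$. The expression becomes
$$-\kappa\int f_W(w)^2\,E\big[(\eta_1g'(U_1)-\eta_2g'(U_2))^2\mid W_1=W_2=w\big]\,dw=-2\kappa\,t^\top A_et .$$
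The left side is finite by construction. Moreover $A_0\succeq A$, and $A$ is positive definite because $\Sigma(u)$ is.

Part (b) follows from the same expansion, to first order, of the density of a single perturbed index under $\xi(y-W)\,dP$. Here $\dot q(y,v)=-\partial_v\{q(y,v)E[e\mid U=v]\}$. $\square$

**Lemma A.4.** *Assume (1–3). Let either $\phi=\bar g$, with $k$ as in section 4, or $\phi\in\bar g+\mathcal Z$, with all critical points of $g$ of order $k=2$. Then*
$$J_\phi(y,v)=\sum_{(a,b)}\alpha_{ab}\,\xi(y-g(a))\,\lambda(v-b)+J^{\rm reg}(y,v).$$
*The sum runs over the critical points of order $k$ of $\phi$ and their shadows, and $\alpha_{ab}$ is computed from $\phi$. In each term, $\lambda(x)=\pm\lambda_k(\pm x)\chi_0(x)$, with signs depending on the pair and $\chi_0$ a fixed smooth cutoff around 0.*

*Let $d(v)$ be the distance from $v$ to the critical points and shadows of $\phi$, capped at 1. Then $J^{\rm reg}$ is continuous in $v$ and, uniformly in $y$ and $\phi$,*
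$$|\partial_vJ^{\rm reg}|\le Cd(v)^{1/(k-1)-1}.$$
*If all critical points have order 2, then also $|\partial_v^2J^{\rm reg}|\le C/d(v)$. In that case $a$, $b$ and $\alpha_{ab}$ are Lipschitz functions of $\phi\in\bar g+\mathcal Z$, for the $C^1$ norm, the sup norm and the $C^2$ norm respectively.*

*Proof.* For small $\delta$, the function $\phi$ has the same configuration of critical points and shadows as $g$. A critical value is Lipschitz for the sup norm, and the slope at a shadow is bounded away from zero. This and the implicit function theorem give the last claim.

Let $Q(y,v)=\int_{-\infty}^vq(y,v_1)\,dv_1$. If $\phi(v)$ is not a critical value, then
$$J_\phi(y,v)=\sum_{v_1:\ \phi(v_1)=\phi(v)}\operatorname{sgn}(\phi'(v_1))\,Q(y,v_1).$$
A root $v_1$ that stays away from the critical points is a function of $v$ with two bounded derivatives. It contributes to $J^{\rm reg}$.

Near a critical point $a$ of order $j$, write $\phi(v)=\phi(a)+c_a\omega(v)^j$, where $c_a=\phi^{(j)}(a)/j!$ and $\omega'(a)=1$. The chart $\omega$ and its inverse have bounded second derivatives. For $\phi=\bar g$ this is because they are smooth. For $j=2$ and $\phi\in\bar g+\mathcal Z$, write $\phi(v)-\phi(a)=(v-a)^2\rho(v)$. The $C^3$ bound on $\phi$ bounds $\rho'$ and $(v-a)\rho''$, and $\omega=(v-a)\sqrt{\rho/\rho(a)}$.

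At the level $w$, the roots near $a$ contribute $\operatorname{sgn}(c_a)\Psi(y,x)$, where
$$\Psi(y,x)=Q(y,\omega^{-1}(x)),\qquad x=\{(w-\phi(a))/c_a\}^{1/j},\qquad j\text{ odd},$$
$$\Psi(y,x)=Q(y,\omega^{-1}(x))-Q(y,\omega^{-1}(-x)),\qquad x=\{(w-\phi(a))/c_a\}_+^{1/j},\qquad j\text{ even}.$$
In both cases $\partial_x^2\Psi$ is bounded. Also $\partial_x\Psi(y,0)$ equals $q(y,a)$ for odd $j$ and $2q(y,a)$ for even $j$.

Now take $w=\phi(v)$. For $v$ near $a$, we get $x=\omega(v)$ or $x=|\omega(v)|$. The contribution is then Lipschitz, with a bounded second derivative on each side of $a$.

For $v$ near a shadow $b$, we have $w-\phi(a)=\phi'(b)(v-b)\nu(v)$, where $\nu$ is bounded in $C^2$ and $\nu(b)=1$. The term of $\Psi$ that is linear in $x$ gives
$$\pm q(y,a)\,|\phi'(b)/c_a|^{1/j}\lambda_j(\pm(v-b)).$$
What is left has first derivative $O(|v-b|^{2/j-1})$ and second derivative $O(|v-b|^{2/j-2})$.

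The leading terms with $j=k$ form the stated sum. Those with $j<k$, and all the remainders, satisfy the bounds claimed for $J^{\rm reg}$. $\square$
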